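\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\T}{^{\intercal}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\allowdisplaybreaks

\title{Product and Orlando Formulas for the Delay Lyapunov Determinant of Systems with an Exponential Delay Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a real retarded system with one constant delay and a matrix-exponential delay kernel on the same interval, the Lyapunov matrix is found from a finite linear system. This linear system is known to be singular exactly when two characteristic roots, possibly equal, sum to zero. We compute its determinant. It is an absolutely convergent product over the characteristic roots. It is also a constant times the characteristic function at zero times the square of a determinant of half the size. The smaller determinant plays the role of the Hurwitz determinant in Orlando's formula and changes sign at a simple Hopf crossing. Neither identity assumes stability. As an application, we obtain a scalar Newton iteration that needs no discretization and decreases to the spectral abscissa from every starting point above it.
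\end{abstract}

\section{Introduction}\label{sec:intro}

Let $h>0$ and consider the retarded system
\begin{equation}\label{eq:sys}
\dot x(t)=A_0x(t)+A_1x(t-h)+\int_{-h}^{0}A_D(\theta)x(t+\theta)\,d\theta,
\qquad A_D(\theta)=C_de^{A_d\theta}B_d .
\end{equation}
All matrices are real, $A_0$ and $A_1$ are $n\times n$, and $A_d$ is $n_d\times n_d$, with $n_d=0$ allowed. Quadratic costs along \eqref{eq:sys} are expressed through the Lyapunov matrix $P(\tau)$ of a weight $Q=Q\T$. Gumussoy and Abu-Khalaf \cite{GA} obtain $P$ on $[0,h]$ as the component $\Omega_1$ of the ordinary differential equation (ODE)
\begin{equation}\label{eq:ode}
\begin{aligned}
\dot\Omega_1&=\Omega_1A_0+\Omega_2A_1+(\Omega_3+\Omega_4)B_d, &\quad
\dot\Omega_2&=-A_1\T\Omega_1-A_0\T\Omega_2-B_d\T(\Omega_5+\Omega_6),\\
\dot\Omega_3&=-\Omega_3A_d+\Omega_1C_d, &
\dot\Omega_4&=-\Omega_4A_d-\Omega_2C_de^{-A_dh},\\
\dot\Omega_5&=A_d\T\Omega_5+(C_de^{-A_dh})\T\Omega_1, &
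\dot\Omega_6&=A_d\T\Omega_6-C_d\T\Omega_2,
\end{aligned}
\end{equation}
subject to the coupling conditions
\begin{equation}\label{eq:bc}
\big(R_1,\,R_2,\,\Omega_3(0),\,\Omega_5(0),\,\Omega_4(h),\,\Omega_6(h)\big)=(-Q,0,0,0,0,0).
\end{equation}
Writing \eqref{eq:ode} as $\dot\Omega=E\Omega$, the first two residuals are
\[
R_1=(E\Omega(0))_1-(E\Omega(h))_2,\qquad R_2=\Omega_1(0)-\Omega_2(h).
\]
As in \cite{GA}, we call \eqref{eq:ode}--\eqref{eq:bc} the ODEc and write the left side of \eqref{eq:bc} as $F_1\Omega(0)+F_2\Omega(h)$. The unknown $\Omega(0)$ then solves a linear system of order $2n^2+4nn_d$ with matrix
\[
M=F_1+F_2e^{Eh}.
\]

The characteristic function of \eqref{eq:sys} is $\chi=\det\Delta$, where
\[
\Delta(s)=sI-A_0-K(s),\qquad K(s)=e^{-sh}A_1+\int_{-h}^{0}e^{s\theta}A_D(\theta)\,d\theta .
\]
List its roots as $\lambda_1,\lambda_2,\dots$, with multiplicity. By \cite[Corollary 2]{GA}, $\det M\neq0$ if and only if $\lambda_k+\lambda_l\ne0$ for all $k,l$. We ask for the \emph{value} of $\det M$. For the classical Lyapunov equation, the determinant is the product of all pairwise sums of eigenvalues. With infinitely many roots that product diverges, and it is not evident that the roots govern $\det M$ away from its zeros.

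Let $\alpha_1,\dots,\alpha_n$ be the roots of $\chi_0(s)=\det(sI-A_0)$. We prove that
\begin{subequations}\label{eq:main}
\begin{align}
\det M&=(-1)^{nn_d}\,e^{-nh\tr A_0}\prod_{i=1}^{n}\chi(-\alpha_i)\prod_{k}\frac{\chi(-\lambda_k)}{\chi_0(-\lambda_k)}\label{eq:mainA}\\
&=(-1)^{nn_d}\,2^n\,\chi(0)\,(\det M_-)^2 ,\label{eq:mainB}
\end{align}
\end{subequations}
where $M_-$ is an explicit matrix of order $n^2+2nn_d$. If a denominator in \eqref{eq:mainA} vanishes, the formula holds as a limit, made precise in Theorem~\ref{thm:main}. The system may be unstable, its roots may be multiple, and the realization of $A_D$ need not be minimal.

Earlier work and notation are collected in Section~\ref{sec:back}. The identities \eqref{eq:main} are proved in Section~\ref{sec:main}, where we also determine the sign of $\det M_-$. Section~\ref{sec:newton} applies them to the spectral abscissa and gives examples, and Section~\ref{sec:conc} concludes.

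\section{Background}\label{sec:back}

\subsection{Origins of the Problem}

Delay-free boundary value problems for the Lyapunov matrix are treated in \cite{KP,Kbook} for constant delays, and in \cite{K06,Al17,Al19,GA} for distributed delays. The sharp results on their determinants, in \cite{KP,Al19,GA}, decide whether the determinant vanishes. It is also in this form that they enter recent stability tests \cite{Alek}. Louisell \cite{Lou} used singularities of such a problem to locate real parts of characteristic roots, and Ochoa, Kharitonov and Mondi\'e \cite{OKM} used them to find critical parameters. We are not aware of an earlier form of \eqref{eq:main} for matrix systems, even when $A_D=0$.

Our starting point is Lemma 2 of \cite{GA}, which says that the ODEc is invariant under time reversal combined with transposition. We split $M$ along this symmetry. For a single constant delay, the symmetric half is essentially the midpoint formulation of Jarlebring and Poloni \cite{JP}. From them we borrow the device of adding a symmetric and a skew-symmetric residual. An antisymmetric boundary value problem describes the second additive compound of a single-delay system in the work of Anikushin and Romanov \cite{AR}. What we add is the value of the determinant of each half, and the identity between the two.

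The finite-dimensional model for \eqref{eq:mainB} is Orlando's formula \cite[Ch.~XV]{Gan}: the Hurwitz determinant of order $n-1$ of $\chi_0$ equals $\prod_{i<j}(-\alpha_i-\alpha_j)$. The same product is the determinant of a bialternate matrix \cite{Ful} and is a standard test function for Hopf bifurcations \cite{GMS}. Resultant operators for entire functions and their null spaces are studied in \cite{GH,GKL}, and resultants of entire functions built from their zeros in \cite{KK}. Varying a boundary determinant by means of a Green's function is a classical technique \cite{For}. The exponential in Lemma~\ref{lem:var} has the form of the constant in Kac's continuous Szeg\H{o} theorem \cite{Kac}. The proofs below use none of these results. They rely only on standard facts about retarded equations \cite{HVL,Kbook} and on classical complex analysis \cite{Lev}.

\subsection{Notation}\label{sec:not}

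A tuple of matrices is identified with the vector of its stacked columns. Determinants and traces of linear maps refer to these coordinates. For $n\times n$ matrices,
\begin{equation}\label{eq:traces}
\tr[X\mapsto AXB]=\tr A\,\tr B,\qquad \tr[X\mapsto AX\T B]=\tr(A\T B).
\end{equation}
A hat denotes the Laplace transform, $\delta_\xi$ is the unit mass at $\xi$, and $U^\sharp(\tau)=U(-\tau)\T$. We write $\prod^{+}$ for a product over $1\le i\le j\le n$, and $\prod^{-}$ for one over $1\le i<j\le n$.

On $[0,h]$ define the matrix measures
\[
\eta(dr)=A_1\delta_h(dr)+A_D(-r)\,dr,\qquad \mu=A_0\delta_0+\eta,
\]
and put $b=\|A_1\|+\int_{-h}^0\|A_D(\theta)\|\,d\theta$, with the spectral norm. The fundamental matrix $\Phi$ vanishes for $t<0$ and satisfies $\hat\Phi=\Delta^{-1}$. In the sense of distributions,
\[
\mathcal D\Phi=I\delta_0,\qquad\text{where}\quad (\mathcal DU)(\tau)=\dot U(\tau)-\int U(\tau-r)\,\mu(dr).
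\]
The Cauchy formula for the initial function $\Phi(t+\cdot)$ reads
\begin{equation}\label{eq:cauchy}
\Phi(u+t)=\Phi(u)\Phi(t)+\int_{[0,h]}\int_0^r\Phi(u-\xi)\,\mu(dr)\,\Phi(t+\xi-r)\,d\xi,\qquad u,t\ge0 .
\end{equation}
We also use the real function
\begin{equation}\label{eq:g}
g(t)=\tr\Phi(t)+\int r\,\tr[\mu(dr)\Phi(t-r)],\qquad \hat g=\tr(\Delta'\Delta^{-1})=\chi'/\chi .
\end{equation}

The function $\chi$ is entire of exponential type, and $\chi(s)\sim s^n$ as $|s|\to\infty$ in any right half-plane. It therefore has at least one root, and only finitely many in each right half-plane. Moreover, $\sum_k(1+|\lambda_k|)^{-2}<\infty$. The spectral abscissa is $\gamma=\max_k\re\lambda_k$, and \emph{stable} means $\gamma<0$. Both $\Phi$ and $g$ are $O(e^{\gamma't})$ for every $\gamma'>\gamma$.

\section{Main Result}\label{sec:main}

Section~\ref{sec:split} splits $M$ into two halves. Section~\ref{sec:var} computes their determinants for strongly damped systems, by switching the delayed terms on gradually. Section~\ref{sec:spec} expresses the result through the roots and removes the damping assumption.

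\subsection{Splitting of the ODEc}\label{sec:split}

Let $\Pi\Omega=(\Omega_2\T,\Omega_1\T,\Omega_6\T,\Omega_5\T,\Omega_4\T,\Omega_3\T)$. Then $\Pi^2=I$, and \eqref{eq:ode} shows that $E\Pi=-\Pi E$. A function $\Omega$ on $[0,h]$ has \emph{parity} $\pm$ if $\Omega(h-\tau)=\pm\Pi\Omega(\tau)$. The solutions of \eqref{eq:ode} with parity $\pm$ are exactly
\begin{equation}\label{eq:par}
\Omega(\tau)=e^{E(\tau-h/2)}J_\pm w,\qquad J_\pm(X,Y,Z)=(X,\pm X\T,Y,Z,\pm Z\T,\pm Y\T),
\end{equation}
where $w=(X,Y,Z)$, $X$ is $n\times n$, and $Y,Z$ are $n\times n_d$. For any function $\Omega$ on $[0,h]$ put
\[
\mathcal B\Omega=\big(\tfrac12R_2-R_1,\ \Omega_3(0),\ \Omega_4(h)\big).
\]
Define the square matrices $M_\pm$, of order $n^2+2nn_d$, by $M_\pm w=\mathcal B\Omega$ with $\Omega$ as in \eqref{eq:par}.

\begin{lem}\label{lem:split}
We have $\det M=(-1)^{nn_d}\det M_+\det M_-$. If $A_1=0$ and $B_d=0$, then
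\begin{equation}\label{eq:free}
\det M_\pm=e^{-nh\tr A_0/2}\,{\prod}^{\pm}(-\alpha_i-\alpha_j).
\end{equation}
\end{lem}

\begin{proof}
A function of parity $\pm$ satisfies
\begin{align*}
R_1&=(E\Omega(0))_1\pm(E\Omega(0))_1\T, & \Omega_5(0)&=\pm\Omega_4(h)\T,\\
R_2&=\Omega_1(0)\mp\Omega_1(0)\T, & \Omega_6(h)&=\pm\Omega_3(0)\T .
\end{align*}
One of $R_1,R_2$ is symmetric and the other is skew-symmetric, so both can be read off from $\frac12R_2-R_1$. Hence $Me^{-Eh/2}J_\pm=H_\pm M_\pm$, where $H_\pm$ depend only on $n$ and $n_d$. The matrix $[J_+\ J_-]$ is invertible, and $\tr E=0$ because $\Pi E\Pi=-E$. Therefore $\det M=c\det M_+\det M_-$, with $c$ depending only on $n$ and $n_d$.

Now let $A_1=0$ and $B_d=0$. The equations for $\Omega_1,\Omega_2$ decouple from the rest, so $M_\pm$ and $M$ are block triangular. In $M_\pm$, the diagonal blocks $Y\mapsto Ye^{A_dh/2}$ and $Z\mapsto Ze^{-A_dh/2}$ have reciprocal determinants. The remaining block is $X\mapsto W=Xe^{-A_0h/2}$ followed by
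\[
W\mapsto\tfrac12(W\mp W\T)-(WA_0\pm A_0\T W\T).
\]
This map acts as $W\mapsto-(WA_0+A_0\T W)$ on the subspace $W\T=\pm W$, and as the identity on the quotient. This proves \eqref{eq:free}.

In $M$, the last four components contribute the blocks $I$, $I$, $\Omega_4\mapsto\Omega_4e^{-A_dh}$ and $\Omega_6\mapsto e^{A_d\T h}\Omega_6$. Their determinants have product one. The order of $\Omega_5$ and $\Omega_4$ in \eqref{eq:bc} contributes the sign $(-1)^{nn_d}$. The first two components contribute
\[
\det(I\otimes e^{-A_0\T h})\,\det\begin{bmatrix}A_0\T\otimes I&I\otimes A_0\T\\ I&-I\end{bmatrix}
=e^{-nh\tr A_0}\prod_{i,j}(-\alpha_i-\alpha_j).
\]
Comparison with \eqref{eq:free} gives $c=(-1)^{nn_d}$.
\end{proof}

\subsection{Variation of the Determinants}\label{sec:var}

For $\ep\in[0,1]$, replace $(A_1,B_d)$ by $(\ep A_1,\ep B_d)$. The objects of this system are $\mu_\ep=A_0\delta_0+\ep\eta$, $\Phi_\ep$, $\Delta_\ep$, $\chi_\ep$ and $g_\ep$. In particular, $g_0(t)=\sum_ie^{\alpha_it}$ for $t\ge0$. Set
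\begin{equation}\label{eq:rho}
\rho_\ep(t)=\int\tr[\Phi_\ep(t-q)\,\eta(dq)],\qquad \psi_\ep=\int_0^\ep\rho_{\ep'}\,d\ep',\qquad\psi=\psi_1 .
\end{equation}

Call \eqref{eq:sys} \emph{damped} if $A_0+A_0\T\preceq-2aI$ for some $a>b$. We assume this throughout the present subsection. Choose $\sigma\in(0,a)$ with $be^{\sigma h}<a-\sigma$. Since $\|e^{A_0t}\|\le e^{-at}$, the map $F\mapsto\Phi_0*\eta*F$ is a strict contraction in the norm $\sup_{t\ge0}e^{\sigma t}\|F(t)\|$. The equation $\Phi_\ep=\Phi_0+\ep\,\Phi_0*\eta*\Phi_\ep$ then shows that $\Phi_\ep$ is continuous in $\ep$ in this norm. Hence, with $C$ independent of $\ep$,
\begin{equation}\label{eq:unif}
\|\Phi_\ep(t)\|\le Ce^{-\sigma t},\qquad \|\Delta_\ep(s)^{-1}\|\le\frac{C}{1+|s|}\quad(\re s\ge0).
\end{equation}
The second bound follows from the first for bounded $s$, and from $\|K(s)\|\le b$ for large $s$. The first bound justifies all changes in the order of integration below.

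Fix $\ep$ and a parity. In Lemmas~\ref{lem:lift}--\ref{lem:trace}, the symbols $E,\mathcal B,\mathcal D,\mu,\Phi,g,\rho$ refer to the scaled system. The measure $\eta$ and the map
\[
L\Omega=\Omega_2A_1+(\Omega_3+\Omega_4)B_d
\]
are never scaled. Let $\xi\in(0,h)$ with $\xi\ne h/2$, and let $X$ be $n\times n$. A \emph{$(\xi,X)$-response} is a function of parity $\pm$ such that
\begin{equation}\label{eq:resp}
\dot\Omega=E\Omega+(X\delta_\xi,\ \mp X\T\delta_{h-\xi},\ 0,0,0,0).
\end{equation}

The next lemma extends the construction in \cite[Lemma 1]{GA} to functions with jumps.

\begin{lem}\label{lem:lift}
Let $U=\pm U^\sharp$ be Lipschitz on $[-h,h]$ apart from possible jumps at $\xi$ and $-\xi$, and let $\mathcal DU=X\delta_\xi$ on $(0,h)$. Then there is a $(\xi,X)$-response $\Omega[U]$ with
\[
L\Omega[U](\tau)=\int U(\tau-q)\,\eta(dq),\qquad \mathcal B\Omega[U]=\big(\dot U(0^-)-\dot U(0^+),0,0\big).
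\]
If $X=0$, then $\Omega[U]$ solves $\dot\Omega=E\Omega$.
\end{lem}

\begin{proof}
Put $\Omega_1(\tau)=U(\tau)$, $\Omega_2(\tau)=U(\tau-h)$, and
\[
\Omega_3(\tau)=\int_0^\tau U(u)C_de^{A_d(u-\tau)}du,\qquad
\Omega_4(\tau)=\int_{\tau-h}^0U(u)C_de^{A_d(u-\tau)}du .
\]
Let $\Omega_5(\tau)=\pm\Omega_4(h-\tau)\T$ and $\Omega_6(\tau)=\pm\Omega_3(h-\tau)\T$. Then $\Omega$ has parity $\pm$, and the formula for $L\Omega$ is immediate. Since $(E\Omega)_1=\Omega_1A_0+\ep L\Omega$, the first component of \eqref{eq:resp} is the hypothesis on $\mathcal DU$. The third and fourth follow by differentiation, and the other three by parity. Finally, $R_2=0$, $R_1=\dot U(0^+)-\dot U(0^-)$, and $\Omega_3(0)=\Omega_4(h)=0$.
\end{proof}

We now write down the Green's function of the ODEc. Define
\begin{align*}
P_X(\tau)&=\int_0^\infty\Phi(t)\T X\,\Phi(t+\tau)\,dt,\\
G_{\xi,X}(\tau)&=X\Phi(\tau-\xi)+\int_{(\xi,h]}\int_0^\infty\Phi(t)\T\mu(dr)\T X\,\Phi(t+\tau-\xi+r)\,dt,
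\end{align*}
and put $U_{0,X}=P_X\pm P_X^\sharp$ and $U_{\xi,X}=G_{\xi,X}\pm G_{\xi,X}^\sharp$.

\begin{lem}\label{lem:green}
The function $\Omega[U_{0,X}]$ solves $\dot\Omega=E\Omega$, and $\mathcal B\Omega[U_{0,X}]=(X\pm X\T,0,0)$. The function $\Omega[U_{\xi,X}]$ is a $(\xi,X)$-response, and $\mathcal B\Omega[U_{\xi,X}]=0$.
\end{lem}

\begin{proof}
From $\mathcal D\Phi=I\delta_0$ and a change of variable,
\begin{equation}\label{eq:DP}
\mathcal DP_X(\tau)=\Phi(-\tau)\T X,\qquad P_X^\sharp=P_{X\T}.
\end{equation}
Thus $P_X$ is Lipschitz, $\mathcal DP_X=0$ for $\tau>0$, and $\dot P_X(0^-)-\dot P_X(0^+)=X$. The first claim follows from Lemma~\ref{lem:lift}.

The second term of $G=G_{\xi,X}$ is a superposition of translates of functions $P_Y$. So $G$ is Lipschitz apart from a jump at $\xi$, and \eqref{eq:DP} gives
\begin{equation}\label{eq:DG}
\mathcal DG=X\delta_\xi+\int_{(\xi,h]}\Phi(\xi-r-\tau)\T\mu(dr)\T X .
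\end{equation}
The integral vanishes for $\tau>0$. It is also continuous near $\tau=0$, because the only possible atom of $\mu$ in $(\xi,h]$ is at $h$ and contributes nothing for $\tau>\xi-h$. Since $G$ is continuous on $(-\infty,\xi)$, equation \eqref{eq:DG} shows that $G$ is continuously differentiable near $0$. The same then holds for $U_{\xi,X}$.

The first term of $G^\sharp$ is $\Phi(-\tau-\xi)\T X\T$, which vanishes for $\tau>-\xi$. Applying \eqref{eq:DP} to the second term, we find for $\tau>0$ that
\[
\mathcal DG^\sharp(\tau)=-\int_{[0,h]}\Phi(r-\xi-\tau)\T X\T\mu(dr)+\int_{(\xi,h]}\Phi(r-\xi-\tau)\T X\T\mu(dr)=0,
\]
since the integrand vanishes for $r\le\xi$. Hence $\mathcal DU_{\xi,X}=X\delta_\xi$ on $(0,h)$, and Lemma~\ref{lem:lift} gives the second claim.
\end{proof}

\begin{lem}\label{lem:trace}
For $\xi\in[0,h)$ with $\xi\neq h/2$, let $T_\xi X=\int U_{\xi,X}(\xi-q)\,\eta(dq)$. Then
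\[
\tr T_0+\int_0^h\tr T_\xi\,d\xi=\int_0^\infty\rho(t)\big(g(t)\pm\tfrac12\big)\,dt .
\]
\end{lem}

\begin{proof}
Apply the first rule in \eqref{eq:traces} to the terms coming from $P_X$ and $G_{\xi,X}$. The term $X\Phi(-q)$ contributes nothing, because $\eta$ has no atom at $0$. The others contribute
\[
\int_0^\infty\tr\Phi(t)\,\rho(t)\,dt+\int_0^h\int_{(\xi,h]}\int_0^\infty\tr[\mu(dr)\Phi(t)]\,\rho(t+r)\,dt\,d\xi .
\]
Integration in $\xi$ produces the factor $r$. By \eqref{eq:g}, the total is $\int_0^\infty\rho g\,dt$.

The remaining terms come from
\begin{align*}
P_X^\sharp(-q)&=\int_0^\infty\Phi(t+q)\T X\T\Phi(t)\,dt,\\
G_{\xi,X}^\sharp(\xi-q)&=\Phi(q-2\xi)\T X\T+\int_{(\xi,h]}\int_0^\infty\Phi(t+q-\xi)\T X\T\mu(dr)\,\Phi(t+\xi-r)\,dt .
\end{align*}
In the last integral we replaced $t$ by $t+\xi-r$ and used $\Phi=0$ on $(-\infty,0)$. By the second rule in \eqref{eq:traces}, these terms contribute $\pm\int\tr[\Sigma(q)\eta(dq)]$, where
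\[
\Sigma(q)=\int_0^h\Phi(q-2\xi)\,d\xi+\int_0^\infty\Big[\Phi(t+q)\Phi(t)+\int_{[0,h]}\int_0^r\Phi(t+q-\xi)\,\mu(dr)\,\Phi(t+\xi-r)\,d\xi\Big]dt .
\]
By \eqref{eq:cauchy} with $u=t+q$, the bracket equals $\Phi(2t+q)$. Therefore
\[
\Sigma(q)=\tfrac12\int_0^q\Phi\,dt+\tfrac12\int_q^\infty\Phi\,dt=\tfrac12\int_0^\infty\Phi\,dt,
\]
and the contribution is $\pm\frac12\int_0^\infty\rho\,dt$.
\end{proof}

\begin{lem}\label{lem:var}
If \eqref{eq:sys} is damped, then
\begin{equation}\label{eq:psi}
\chi(s)=\chi_0(s)e^{-\hat\psi(s)}\quad(\re s\ge0),\qquad t\psi(t)=g(t)-g_0(t)\quad\text{a.e.},
\end{equation}
and
\begin{equation}\label{eq:szego}
e^{nh\tr A_0/2}\det M_\pm={\prod}^{\pm}(-\alpha_i-\alpha_j)\cdot\exp\Big(-\frac12\int_0^\infty\psi\,(g+g_0\pm1)\,dt\Big).
\end{equation}
\end{lem}

\begin{proof}
We have $\hat\rho_\ep=\tr(\Delta_\ep^{-1}K)=-\partial_\ep\chi_\ep/\chi_\ep$, so $\chi_\ep=\chi_0e^{-\hat\psi_\ep}$. Taking the logarithmic derivative in $s$ and inverting the transform gives $g_\ep=g_0+t\psi_\ep$ almost everywhere. The case $\ep=1$ is \eqref{eq:psi}.

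Now work with the scaled system, at a value of $\ep$ for which $M_\pm$ is nonsingular. For $\Omega$ as in \eqref{eq:par}, put $V_\tau w=L\Omega(\tau)$. By \eqref{eq:ode} and parity,
\[
(\partial_\ep E)\,\Omega(\tau)=\big(V_\tau w,\ \mp(V_{h-\tau}w)\T,\ 0,0,0,0\big).
\]
The function $\partial_\ep\Omega$ solves the ODE with this forcing and vanishes at $h/2$. Let $\Xi_{\xi,X}$ be the solution of \eqref{eq:resp} that vanishes at $h/2$. By uniqueness it has parity $\pm$ and vanishes between $\xi$ and $h-\xi$. Superposition gives $\partial_\ep\Omega=\int_0^h\Xi_{\xi,V_\xi w}\,d\xi$. Hence
\begin{equation}\label{eq:dM}
\partial_\ep M_\pm=N_0V_0+\int_0^hN_\xi V_\xi\,d\xi,\qquad N_0X=-(X\pm X\T,0,0),\quad N_\xi X=\mathcal B\,\Xi_{\xi,X},
\end{equation}
where the first term comes from the dependence of $R_1$ on $\ep$.

Every solution $\Omega$ of $\dot\Omega=E\Omega$ with parity $\pm$ satisfies $V_\xi M_\pm^{-1}\mathcal B\Omega=L\Omega(\xi)$. By Lemma~\ref{lem:green}, the functions $-\Omega[U_{0,X}]$ and $\Xi_{\xi,X}-\Omega[U_{\xi,X}]$ are such solutions, and $\mathcal B$ maps them to $N_0X$ and $N_\xi X$. Also $L\Xi_{\xi,X}(\xi)=0$, because the components that enter $L$ are continuous at $\xi$ and vanish on one side of it. It follows that
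\[
V_\xi M_\pm^{-1}N_\xi=-T_\xi,\qquad \xi\in[0,h),\ \xi\ne h/2 .
\]
Jacobi's formula, \eqref{eq:dM}, cyclicity of the trace and Lemma~\ref{lem:trace} now give
\[
\partial_\ep\log|\det M_\pm|=-\int_0^\infty\rho_\ep\big(g_\ep\pm\tfrac12\big)\,dt .
\]
The right side is bounded on $[0,1]$ by \eqref{eq:unif}. At $\ep=0$ the determinant is given by \eqref{eq:free} and is nonzero, since all $\re\alpha_i<0$. It therefore has no first zero in $[0,1]$, and it keeps its sign. To obtain \eqref{eq:szego}, integrate in $\ep$ and use $\rho_\ep=\partial_\ep\psi_\ep$:
\[
\int_0^1\rho_\ep\big(g_0+t\psi_\ep\pm\tfrac12\big)\,d\ep=\psi g_0+\tfrac12t\psi^2\pm\tfrac12\psi=\tfrac12\psi\,(g_1+g_0\pm1).\qedhere
\]
\end{proof}

\subsection{Relation to the Spectrum}\label{sec:spec}

From here on, unsubscripted symbols refer to \eqref{eq:sys} itself, which need not be damped.

\begin{lem}\label{lem:tail}
Uniformly for $z$ in a compact subset of $\mathbb C$, as $k\to\infty$,
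\[
\|K(2z-\lambda_k)\|=O(|\lambda_k|^{-1}),\qquad \frac{\chi(2z-\lambda_k)}{\chi_0(2z-\lambda_k)}=1+O(|\lambda_k|^{-2}).
\]
\end{lem}

\begin{proof}
There is nothing to prove if the roots are finite in number. Otherwise $\re\lambda_k\to-\infty$. Since $\lambda_k$ is an eigenvalue of $A_0+K(\lambda_k)$, we have $|\lambda_k|\le\|A_0\|+be^{-h\re\lambda_k}$ for large $k$. Thus $e^{h\re\lambda_k}=O(|\lambda_k|^{-1})$. Integration by parts gives $\|K(s)\|=O(e^{-h\re s}+|s|^{-1})$ for $\re s\ge0$, and the first estimate follows. The second follows from $\chi(s)/\chi_0(s)=\det\big(I-(sI-A_0)^{-1}K(s)\big)$.
\end{proof}

\begin{lem}\label{lem:had}
If \eqref{eq:sys} is stable, there is a real $\kappa\le nh/2$ such that
\begin{equation}\label{eq:had}
\re\hat g(s)=-\kappa+\sum_k\re\frac1{s-\lambda_k},\qquad\re s\ge0 .
\end{equation}
All terms of the series are positive.
\end{lem}

\begin{proof}
Positivity is clear. For $\re s\ge0$ we have $|\chi(s)|\ge c(1+|s|)^n$ with $c>0$, and $\|e^{-hs}\Delta(-s)\|=O(1+|s|)$. The list of roots is invariant under conjugation. For any finite set $S$ of indices, the function
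\[
f(s)=e^{-nhs}\,\frac{\chi(-s)}{\chi(s)}\prod_{k\in S}\frac{s-\lambda_k}{s+\bar\lambda_k}
\]
is therefore analytic and bounded on $\re s\ge0$, and it has modulus one on the imaginary axis. By the Phragm\'en--Lindel\"of principle, $|f|\le1$. So the derivative of $\log|f|$ along the real axis is nonpositive at $0$:
\[
-nh-2\hat g(0)+2\sum_{k\in S}\re(-1/\lambda_k)\le0 .
\]
Thus $\kappa=\sum_k\re(-1/\lambda_k)-\hat g(0)$ is finite and at most $nh/2$. Hadamard's factorization gives
\[
\hat g(s)=\hat g(0)+\sum_k\Big(\frac1{s-\lambda_k}+\frac1{\lambda_k}\Big),
\]
and \eqref{eq:had} is the real part of this identity.
\end{proof}

\begin{lem}\label{lem:sum}
If \eqref{eq:sys} is damped, then $\int_0^\infty\psi g\,dt=\sum_k\hat\psi(-\lambda_k)$, and the series converges absolutely.
\end{lem}

\begin{proof}
Since $\hat\psi=\int_0^1\tr(\Delta_\ep^{-1}K)\,d\ep$, the bound \eqref{eq:unif} and Lemma~\ref{lem:tail} give $\hat\psi(-\lambda_k)=O(|\lambda_k|^{-2})$.

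For $m>0$, let $\varphi_m$ be the function with transform $\hat\varphi_m(s)=\frac{m}{m+s}\hat\psi(s)$. This transform is bounded and analytic on $\re s\ge0$. It is integrable on the imaginary axis, being a product of two square-integrable functions. Its integral there is zero, because $\varphi_m$ is continuous on $\mathbb R$ and vanishes for $t\le0$. The Fourier transform of $g(|t|)$ is $2\re\hat g(\ii\omega)$. Parseval's identity, \eqref{eq:had} and the Poisson formula for the half-plane give
\[
\int_0^\infty\varphi_mg\,dt=\frac1\pi\int_{\mathbb R}\big(\re\hat g(\ii\omega)+\kappa\big)\hat\varphi_m(\ii\omega)\,d\omega=\sum_k\hat\varphi_m(-\bar\lambda_k)=\sum_k\hat\varphi_m(-\lambda_k).
\]
Termwise integration is valid because the terms in \eqref{eq:had} are positive and have a bounded sum. Let $m\to\infty$. On the left, $\varphi_m\to\psi$ in $L^2$. On the right, $|\hat\varphi_m|\le|\hat\psi|$, so dominated convergence applies.
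\end{proof}

\begin{defn}\label{def:shift}
The \emph{system shifted by $z$} is \eqref{eq:sys} with $(A_0,A_1,A_d)$ replaced by $(A_0-zI,\ e^{-zh}A_1,\ A_d+zI)$. Its matrices $M_\pm$ are denoted by $M_\pm(z)$, and
\[
D_\pm(z)=e^{nh\tr(A_0-zI)/2}\det M_\pm(z).
\]
\end{defn}

The functions $D_\pm$ are real for real $z$ and extend to entire functions. The shifted system has characteristic function $\chi(s+z)$. Shifting subtracts $z$ from every $\lambda_k$ and $\alpha_i$, and multiplies $\Phi_\ep(t)$, $g_\ep(t)$ and $\psi(t)$ by $e^{-zt}$. For all large real $z$, the shifted system is damped.

\begin{thm}\label{thm:main}
For every system \eqref{eq:sys} and every $z\in\mathbb C$,
\begin{align}
D_+(z)&=2^n\chi(z)D_-(z),\label{eq:orlando}\\
D_+(z)D_-(z)&=\prod_{i=1}^n\chi(2z-\alpha_i)\prod_k\frac{\chi(2z-\lambda_k)}{\chi_0(2z-\lambda_k)} .\label{eq:product}
\end{align}
On each compact set the product converges absolutely and uniformly after finitely many factors are omitted, and all singularities of the right side of \eqref{eq:product} are removable. The orders of vanishing at $z$ are
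\begin{equation}\label{eq:ord}
\operatorname{ord}_zD_+=\#\{k\le l:\lambda_k+\lambda_l=2z\},\qquad
\operatorname{ord}_zD_-=\#\{k<l:\lambda_k+\lambda_l=2z\}.
\end{equation}
In particular \eqref{eq:main} holds, with the two products in \eqref{eq:mainA} read together as the value of \eqref{eq:product} at $z=0$.
\end{thm}

\begin{proof}
First let the system be damped and $z=0$. Dividing the two identities \eqref{eq:szego} and using \eqref{eq:psi},
\[
\frac{D_+(0)}{D_-(0)}=\prod_i(-2\alpha_i)\,e^{-\hat\psi(0)}=2^n\chi(0).
\]
Multiplying them instead, and using Lemma~\ref{lem:sum} and $\int_0^\infty\psi g_0\,dt=\sum_i\hat\psi(-\alpha_i)$,
\[
D_+(0)D_-(0)=\prod_i\chi_0(-\alpha_i)e^{-\hat\psi(-\alpha_i)}\prod_ke^{-\hat\psi(-\lambda_k)} .
\]
By \eqref{eq:psi}, this is \eqref{eq:product} at $z=0$.

For an arbitrary system, apply this case to its shifts. This proves \eqref{eq:orlando} and \eqref{eq:product} for all large real $z$. Lemma~\ref{lem:tail} gives the stated convergence, so the right side of \eqref{eq:product} is meromorphic on $\mathbb C$. Both identities extend by the identity theorem. The singularities are removable because the left side is entire.

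At any point $z$, the first product in \eqref{eq:product} and the product of the denominators both vanish to order $\#\{(i,k):\alpha_i+\lambda_k=2z\}$. Hence
\[
\operatorname{ord}_zD_++\operatorname{ord}_zD_-=\#\{(k,l):\lambda_k+\lambda_l=2z\}.
\]
By \eqref{eq:orlando}, $\operatorname{ord}_zD_+-\operatorname{ord}_zD_-=\#\{k:\lambda_k=z\}$. These two relations give \eqref{eq:ord}. Setting $z=0$ and using Lemma~\ref{lem:split} gives \eqref{eq:main}.
\end{proof}

The criterion of \cite[Corollary 2]{GA} is recovered from \eqref{eq:ord} at $z=0$. The next corollary shows that, although \eqref{eq:product} mentions $A_0$, its value depends on the roots alone.

\begin{cor}\label{cor:energy}
For $\re z>\gamma$,
\begin{equation}\label{eq:energy}
\frac{D_\pm'(z)}{D_\pm(z)}=\int_0^\infty e^{-2zt}g(t)^2\,dt\pm\frac12\hat g(z).
\end{equation}
Two systems of the form \eqref{eq:sys} with the same roots, counted with multiplicity, have the same functions $D_\pm$. This holds even if their delays and kernel orders differ.
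\end{cor}

\begin{proof}
For large real $z$, \eqref{eq:szego} applied to the shifted system gives
\begin{equation}\label{eq:shifted}
D_\pm(z)={\prod}^\pm(2z-\alpha_i-\alpha_j)\cdot\exp\Big(-\frac12\int_0^\infty e^{-2zt}\psi\,(g+g_0)\,dt\mp\frac12\hat\psi(z)\Big).
\end{equation}
The logarithmic derivative of the finite product is $\int_0^\infty e^{-2zt}g_0^2\,dt\pm\frac12\hat g_0(z)$. Since $t\psi=g-g_0$, the derivative of the exponent is
\[
\int_0^\infty e^{-2zt}(g^2-g_0^2)\,dt\pm\tfrac12\big(\hat g(z)-\hat g_0(z)\big).
\]
This proves \eqref{eq:energy} for large real $z$. By \eqref{eq:ord}, $D_\pm$ have no zeros in $\re z>\gamma$. Both sides of \eqref{eq:energy} are therefore analytic there, and the identity extends.

If two characteristic functions have the same roots, Hadamard's theorem shows that their ratio is $e^{c_1s+c_2}$. Each is asymptotic to a power of $s$ as $s\to+\infty$, so the ratio is $1$. The two systems thus share $n$ and $\hat g$. Now $D_\pm$ is determined by \eqref{eq:energy} together with the relation $D_\pm(z)\sim(2z)^{n(n\pm1)/2}$ as $z\to+\infty$, which follows from \eqref{eq:shifted}.
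\end{proof}

\begin{cor}\label{cor:sign}
(a) Let $\nu_c$ be the number of roots with positive real and imaginary parts. Let $\nu_r$ be the number of pairs $k<l$ such that $\lambda_k,\lambda_l$ are real and $\lambda_k+\lambda_l>0$. If $\det M_-\ne0$, its sign is $(-1)^{\nu_c+\nu_r}$.

(b) Let the data of \eqref{eq:sys} depend continuously on a real parameter. Suppose that at some parameter value a pair of simple nonreal conjugate roots crosses the imaginary axis, and that no other pair $k\le l$ has sum zero there. Then $\det M_-$ changes sign at this value, whereas $\det M$ vanishes without changing sign.
\end{cor}

\begin{proof}
(a) By \eqref{eq:shifted}, $D_-(z)>0$ for large $z$. By \eqref{eq:ord}, the sign of $D_-(0)$ is therefore $(-1)^\nu$, where $\nu$ counts the pairs $k<l$ whose sum is real and positive. Conjugation acts as an involution on this finite set of pairs. The pairs it fixes are the $\nu_c$ conjugate pairs and the $\nu_r$ real pairs. Hence $\nu\equiv\nu_c+\nu_r$ modulo $2$.

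(b) At the critical value, $D_-$ has a simple zero at $0$. For nearby parameters, $D_-'$ therefore keeps a fixed sign on a fixed real interval around $0$. By \eqref{eq:ord}, the zero of $D_-$ in this interval is the real part of the crossing pair. So $D_-(0)$ changes sign. Since $\chi(0)\ne0$ at the critical value, the claim about $\det M$ follows from \eqref{eq:mainB}.
\end{proof}

\section{Analytic Computation of the Spectral Abscissa}\label{sec:newton}

By \eqref{eq:ord}, the spectral abscissa $\gamma$ is the largest real zero of $D_+$. The real part of every other root is a zero as well, so a root finder must not step past $\gamma$. We show that Newton's method never does so, once $D_+$ is multiplied by an exponential that depends only on $n$ and $h$. Define
\begin{equation}\label{eq:N}
\mathcal N(z)=\frac{D_+'(z)}{D_+(z)}+\frac94nh=\tr\big(M_+(z)^{-1}M_+'(z)\big)-\frac12n^2h+\frac94nh .
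\end{equation}
The last expression involves only finite matrices, their exponentials and the derivatives of these.

\begin{thm}\label{thm:newton}
For every system \eqref{eq:sys} and every real $z>\gamma$,
\begin{equation}\label{eq:ineq}
\mathcal N(z)>\frac1{z-\gamma}.
\end{equation}
For any $z_0>\gamma$, in particular for any $z_0>\|A_0\|+b$, the sequence
\[
z_{j+1}=z_j-1/\mathcal N(z_j)
\]
decreases strictly to $\gamma$. Thus \eqref{eq:sys} is stable if and only if $z_j\le0$ for some $j$. The convergence is quadratic if the line $\re s=\gamma$ carries only one simple real root, or only one pair of simple conjugate roots. Otherwise it is linear.
\end{thm}

\begin{proof}
To prove \eqref{eq:ineq}, shift the system so that $z=0$, and put $d=-\gamma>0$. Let $S$ index either one real root or one conjugate pair with real part $\gamma$. The function $u(t)=\sum_{k\in S}e^{\lambda_kt}$ is real. Keeping only the terms of \eqref{eq:had} indexed by $S$,
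\[
\int_0^\infty gu\,dt=\sum_{k\in S}\re\hat g(-\lambda_k)\ge\sum_{k,l\in S}\re\frac{-1}{\lambda_k+\lambda_l}-\frac{|S|nh}2=\int_0^\infty u^2dt-\frac{|S|nh}2 .
\]
Since $g^2\ge2gu-u^2$, it follows that
\[
\int_0^\infty g^2dt\ge\int_0^\infty u^2dt-|S|nh .
\]
If $|S|=1$, then $\int_0^\infty u^2dt=1/(2d)$, and $\hat g(0)\ge1/d-nh/2$ by \eqref{eq:had}. Then \eqref{eq:energy} gives
\[
D_+'(0)/D_+(0)\ge1/d-\tfrac54nh .
\]
If $|S|=2$, then $\int_0^\infty u^2dt=1/d+d/|\lambda_k|^2$ with $k\in S$, and $\hat g(0)\ge-nh/2$. Then \eqref{eq:energy} gives
\[
D_+'(0)/D_+(0)>1/d-\tfrac94nh .
\]
In both cases \eqref{eq:ineq} holds.

A root with nonnegative real part has modulus at most $\|A_0\|+b$, so $\gamma\le\|A_0\|+b$. By \eqref{eq:ineq}, $\gamma<z_{j+1}<z_j$. The limit cannot exceed $\gamma$, because $1/\mathcal N$ is continuous and positive on $(\gamma,\infty)$.

Finally, let $m=\operatorname{ord}_\gamma D_+$. Then $\mathcal N(z)=m/(z-\gamma)+O(1)$ near $\gamma$, so
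\[
z_{j+1}-\gamma=\Big(1-\frac1m\Big)(z_j-\gamma)+O\big((z_j-\gamma)^2\big).
\]
By \eqref{eq:ord}, $m=1$ exactly in the two cases stated.
\end{proof}

In the following two examples both sides of \eqref{eq:main} can be evaluated by hand. We use the identity
\begin{equation}\label{eq:even}
\prod_k\Big(1-\frac{s^2}{\lambda_k^2}\Big)=\frac{\chi(s)\chi(-s)}{\chi(0)^2},
\end{equation}
which follows from Hadamard's factorization when $\chi(0)\ne0$.

\textbf{Example 1}: Let $\dot x(t)=c\int_{-h}^0x(t+\theta)\,d\theta$ with a scalar $c\neq0$. Take $A_d=0$, $C_d=1$ and $B_d=c$, and let $\zeta^2=2c$. Integrating \eqref{eq:ode} from the midpoint gives
\[
\det M_-=\cosh(\zeta h/2),\qquad\det M_+=-2ch\cosh(\zeta h/2).
\]
This agrees with \eqref{eq:orlando}, since $\chi(0)=-ch$. Each root satisfies $e^{-\lambda_kh}=1-\lambda_k^2/c$. Hence, by \eqref{eq:even},
\[
\prod_k\frac{\chi(-\lambda_k)}{-\lambda_k}=\prod_k\frac{\lambda_k^2-2c}{\lambda_k^2-c}=\frac{\chi(\zeta)\chi(-\zeta)}{\chi(\sqrt c)\chi(-\sqrt c)}=2\cosh^2(\zeta h/2),
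\]
in agreement with \eqref{eq:product}. As $c$ decreases from zero, $\det M_-$ first changes sign at $c=-\pi^2/(2h^2)$, where $\pm\ii\pi/h$ are roots.

\textbf{Example 2}: Let $n_d=0$, $\beta>0$, and
\[
A_0=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad A_1=\begin{bmatrix}0&0\\ \beta^2&0\end{bmatrix},\qquad\chi(s)=s^2-\beta^2e^{-sh}.
\]
These matrices have no common eigenvector. By \eqref{eq:even}, the right side of \eqref{eq:product} at $z=0$ is
\[
\beta^4\prod_k\Big(1-\frac{\beta^4}{\lambda_k^4}\Big)=-16\beta^4\sinh^2(\beta h/2)\cos^2(\beta h/2).
\]
Integrating \eqref{eq:ode} gives $\det M_-=2\beta\sinh(\beta h/2)\cos(\beta h/2)$, so $4\chi(0)(\det M_-)^2$ has the same value. The decoupled system $\dot x(t)=\operatorname{diag}(\beta,-\beta)\,x(t-h/2)$ has the same $\chi$. By Corollary~\ref{cor:energy}, it also has the same $D_\pm$.

\begin{rem}
The added term $\frac94nh$ in \eqref{eq:N} cannot be dropped. For $\dot x(t)=-ax(t)+x(t-1)$ with large $a$, the system is stable and $\chi(-\log a)<0$, so $-\log a<\gamma<0$. On the other hand $|\hat g(\ii\omega)|\le2/(|\ii\omega+a|-1)$, and \eqref{eq:energy} gives $0<D_+'(0)/D_+(0)=O(1/a)$. The plain Newton step from $z=0$ thus has length at least a constant times $a$, and it passes $\gamma$. We do not claim that the constant $9/4$ is optimal. Theorem~\ref{thm:newton} is a statement about exact arithmetic.
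\end{rem}

\begin{rem}
For symmetric $Q$, a solution of $M_+w=(Q,0,0)$ yields a solution of the ODEc through \eqref{eq:par}. By \eqref{eq:orlando} and Lemma~\ref{lem:split}, $M_+$ is singular exactly when $M$ is. The Lyapunov matrix, whenever it is unique, can therefore be computed from this half-size system.
\end{rem}

\section{Conclusion}\label{sec:conc}

For systems of the form \eqref{eq:sys}, the determinant that governs the construction of the Lyapunov matrix is, up to an explicit factor, a convergent version of the product of all pairwise sums of characteristic roots. Its factorization yields a Hopf test function, and its logarithmic derivative yields a monotone iteration for the spectral abscissa. Systems with several constant delays and systems of neutral type are not treated here. In the neutral case the roots may stay in a vertical strip, so the proof of Lemma~\ref{lem:tail} does not carry over.

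\end{document}
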